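\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\dmax}{d_{\max}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\TV}{TV}

\title{Worst-case disagreement under quantized behaviours on undirected graphs:
mixing times and Farey fractions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the opinion dynamics of Ceragioli and Frasca, each agent is attracted by the
opinions of its neighbours rounded to the nearest integer. These authors bounded
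the asymptotic distance from consensus and showed that their bound has the right
order on the path. We ask how far it can be improved on other connected undirected
graphs. For integer weights, we prove that the worst-case asymptotic range of the
opinions lies between $T/40-\dmax\ln N-1$ and $2\dmax T$. Here $N$ is the number
of agents, $\dmax$ is the largest weighted degree, and $T$ is the mixing time of
the dynamics without quantization. For unit weights and degrees at most four, the
logarithmic term can be removed. We then determine the leading term on rings with
a fixed interaction radius $r$ and positive weights that do not increase with
distance. It equals $N^2/(16\Lambda_r)$, where $\Lambda_r\asymp r^3$ is a sum over
Farey fractions and does not depend on the weights. Hence our lower bound is
attained up to an absolute factor at arbitrarily large degree, and arbitrarily
weak links can reduce disagreement by a factor of order $r^3$. Finally, the
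largest range over all graphs with unit weights is $N^3/54+O(N^2)$.
\end{abstract}

\section{Introduction}
Agents on a connected undirected graph reach consensus if each of them moves
towards the opinions of its neighbours. This is the linear system $\dot x=-Lx$,
where $L$ is the Laplacian of the graph. Ceragioli and Frasca~\cite{CF} observed
that agreement can fail if the agents only see each other's discrete behaviours.
Their model is
\begin{equation}\label{eq:model}
\dot x_i=\sum_j a_{ij}\,[q(x_j)-x_i],\qquad i=1,\dots,N,
\end{equation}
where $q(s)=\lfloor s+\frac12\rfloor$. They proved that on weight-balanced
connected graphs all solutions satisfy
\begin{equation}\label{eq:CF}
\limsup_{t\to\infty}\frac1{\sqrt N}\|x(t)-\bar x(t)\1\|\le\frac{\|A\|}{2\lambda_*},
\end{equation}
where $A=(a_{ij})$, $\bar x$ is the average opinion, and $\lambda_*$ is the least
positive eigenvalue of the symmetric part of $L$. On the path the right-hand side
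has order $N^2$, and they found equilibria of the same order.

This example leaves open whether much better estimates hold on other graphs. To
exclude them, one has to construct equilibria far from consensus on an arbitrary
graph. The difficulty is that the quantization error cannot be chosen freely, as
an external disturbance could, because it is determined by the state.

Throughout the paper, $N\ge2$ and $A$ is the symmetric nonnegative adjacency
matrix, with zero diagonal, of a connected graph. We write
$\osc x=\max_ix_i-\min_ix_i$ and study the \emph{worst-case disagreement}
\[
\delta=\sup\Big\{\limsup_{t\to\infty}\osc x(t)\;:\;
x(\cdot)\text{ is a Krasovskii solution of \eqref{eq:model}}\Big\}.
\]
We compare it with the \emph{mixing time}
\[
T=\min\big\{t\ge0\;:\;\osc(e^{-tL}x)\le\tfrac12\osc x\ \text{ for all }x\in\R^N\big\}.
\]
Equivalently, $T$ is the time after which any two rows of the stochastic matrix
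$e^{-tL}$ are within $\frac12$ in total variation.

Our \emph{first} result is a lower bound for every graph with integer weights
(Theorem~\ref{thm:main}). Together with an elementary upper bound, it reads
\[
\frac{T}{40}-\dmax\ln N-1\;\le\;\delta\;\le\;2\dmax T,
\]
where $\dmax$ is the largest weighted degree. At bounded degree, $\delta$ and $T$
therefore have the same order as soon as $T$ exceeds a large multiple of $\ln N$.
For unit weights and $\dmax\le4$ we obtain $T/320-4\le\delta\le8T$ without this
proviso. On vertex-transitive graphs with integer weights and degree $d$, we show
that \eqref{eq:CF} cannot be improved by a factor larger than $(3+o(1))d$ as
$d\lambda_*\to0$.

Our \emph{second} result shows that an improvement of the order of the degree
does occur. On a ring where each agent listens to the agents within a fixed
distance $r$, with weights $w_1\ge\dots\ge w_r>0$, we prove
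(Theorem~\ref{thm:ring}) that
\begin{equation}\label{eq:Lambda}
\delta=\frac{N^2}{16\Lambda_r}+O(N),\qquad
\Lambda_r=\sum_{m=1}^r\varphi(m)\,m\Big\lfloor\frac rm\Big\rfloor,
\end{equation}
where $\varphi$ is Euler's function. The leading term does not depend on the
weights.

Our \emph{third} result is that the worst case over all graphs with unit weights
is cubic, and equals $N^3/54+O(N^2)$ (Theorem~\ref{thm:cubic}). All our lower
bounds are realized by classical solutions from open sets of initial conditions.

\paragraph{Relations with the literature.}
After~\cite{CF}, the model was studied on line graphs in~\cite{CFP} and with
binary actions in~\cite{CCFP}. For related discrete-time models, groups that keep
their action forever are characterized in~\cite{CMMS,MCVLM}. We know of no earlier
lower bound on the size of the disagreement on general graphs, and of no earlier
form of~\eqref{eq:Lambda}.

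Several of our tools come from elsewhere. The energy that we use is of Hopfield
type~\cite{Hop}. The cut inequalities in Lemma~\ref{lem:round} describe the
Voronoi cell of the lattice of integral cuts~\cite{BHN}. Lemma~\ref{lem:mix} is a
version of Aldous' equivalence of mixing parameters~\cite{Ald}. We prove it, to
have explicit constants, by a maximal inequality in the spirit of~\cite{BHP}.
Equilibria with two behaviours correspond to internal partitions of
graphs~\cite{SD,BL,LZ}, where integrality of the cut and the use of disjoint
cycles are familiar devices. Convex lattice polygons whose sides run through all
simple rational slopes go back to Jarn\'ik~\cite{Jar}. The question of which
quadratic growths are possible for integer functions with a bounded Laplacian is
central for sandpiles on $\Z^2$~\cite{LPS}, and Theorem~\ref{thm:ring} answers a
one-dimensional, long-range question of that kind. Finally, $N^3/54$ is also the
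asymptotic maximum of the relaxation time of a random walk~\cite{ACTT}. We borrow
the extremal graph and a counting argument from that paper.

\paragraph{Outline of the paper.}
Section~\ref{sec:basic} reduces the problem to one about integer vectors.
Section~\ref{sec:general} proves the bounds for general graphs.
Section~\ref{sec:special} treats rings and the extremal problem, and
Section~\ref{sec:end} lists some remaining questions.

\section{Solutions and locked behaviours}\label{sec:basic}
Let $d_i=\sum_ja_{ij}$, $D=\operatorname{diag}(d_i)$, $L=D-A$ and $P=D^{-1}A$.
The norm $\|\cdot\|$ is Euclidean, $\1_S$ is the indicator vector of a set $S$,
and inequalities between vectors are componentwise. Put $Q(s)=[h,h+1]$ if
$s=h+\frac12$ with $h\in\Z$, and $Q(s)=\{q(s)\}$ otherwise. A \emph{Krasovskii
solution} of~\eqref{eq:model} is a locally absolutely continuous function such
that, for almost every $t$,
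\[
\dot x(t)=-Dx(t)+Av(t)\quad\text{with }v_i(t)\in Q(x_i(t))\text{ for all }i.
\]
These solutions exist for all positive times and include the Carath\'eodory
solutions~\cite{CF}.

We say that a vector of behaviours $k\in\Z^N$ is \emph{locked} if
\[
|(Lk)_i|\le d_i/2\quad\text{for all }i,
\]
that is, if $\|Pk-k\|_\infty\le\frac12$. The points $x^*=Pk$ with $k$ locked are
exactly the \emph{extended equilibria} of~\cite{CF}. If
$\|x(0)-k\|_\infty<\frac12$, then the solution is
$x(t)=x^*+e^{-tD}(x(0)-x^*)$. It stays in this open cube, so it is unique and
classical, and it tends to $x^*$. Define
\[
\kappa=\sup\{\osc k:k\text{ locked}\},\qquad
\delta_e=\sup\{\osc Pk:k\text{ locked}\}.
\]

We shall use two identities. The energy $H(k)=\frac12k^\top Lk$ satisfies
\begin{equation}\label{eq:energy}
H(k\pm e_i)-H(k)=\frac{d_i}2\pm(Lk)_i,
\end{equation}
and for every set $S$ of agents
\begin{equation}\label{eq:flux}
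\sum_{i\in S}(Lk)_i=\sum_{i\in S,\,j\notin S}a_{ij}(k_i-k_j).
\end{equation}

\begin{proposition}[Reduction to locked vectors]\label{prop:reduce}
We have $\kappa-1\le\delta_e\le\delta\le\delta_e+1\le\kappa+1$.
\end{proposition}

\begin{proof}
For locked $k$ we have $\osc k-1\le\osc Pk\le\osc k$, and $Pk$ is the limit of a
solution. It remains to prove $\delta\le\delta_e+1$.

We first construct, from any initial point, one solution $y$ that tends to an
extended equilibrium. Start with $k_i=q(y_i(0))$ and follow $\dot y=D(Pk-y)$. This
is a Krasovskii solution as long as $\|y-k\|_\infty\le\frac12$. If $k$ is locked,
this inequality holds forever and $y\to Pk$. Otherwise it holds up to the first
time, possibly zero, at which some $i$ satisfies $y_i=k_i+\frac12<(Pk)_i$ or
$y_i=k_i-\frac12>(Pk)_i$. For one such $i$, replace $k$ by $k+e_i$ or $k-e_i$
respectively, and repeat. Each replacement preserves $\|y-k\|_\infty\le\frac12$
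and, by~\eqref{eq:energy}, strictly decreases $H(k)$. Since $P$ is stochastic, the
entries of $k$ stay between their initial minimum and maximum. So a locked vector
is reached after finitely many replacements.

Next, let $x,y$ be two solutions with $x_i(0)<y_i(0)$ for all $i$. While these
strict inequalities hold, monotonicity of $Q$ gives $\dot y-\dot x\ge-D(y-x)$, and
hence $y(t)-x(t)\ge e^{-tD}(y(0)-x(0))$. They therefore hold for all $t$.

Given any solution $x$, let $y$ be the solution constructed above from
$x(0)+\frac12\1$. Then $y-\1$ is also a solution, so $y(t)-\1\le x(t)\le y(t)$ for
all $t$. Thus $\limsup\osc x(t)\le\delta_e+1$.
\end{proof}

\begin{lemma}[Barriers]\label{lem:barrier}
Let $k^-\le k^+$ be integer vectors with $(Lk^-)_i\le d_i/2$ and
$(Lk^+)_i\ge-d_i/2$ for all $i$. Then some locked $k$ satisfies $k^-\le k\le k^+$.
\end{lemma}

\begin{proof}
Let $k$ minimize $H$ among the integer vectors between $k^-$ and $k^+$. If
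$(Lk)_i>d_i/2$, then~\eqref{eq:energy} and minimality force $k_i=k_i^-$. But then
$(Lk)_i\le(Lk^-)_i\le d_i/2$, a contradiction. The case $(Lk)_i<-d_i/2$ is
symmetric.
\end{proof}

\section{Disagreement on general graphs}\label{sec:general}

\begin{theorem}[Disagreement and mixing time]\label{thm:main}
For arbitrary weights, $\delta\le2\dmax T$. If all weights are integers, then
\begin{equation}\label{eq:kappa}
\kappa\ge\frac T{40}-\frac34\dmax\ln N,
\end{equation}
and consequently $\delta\ge\delta_e\ge T/40-\dmax\ln N-1$.
\end{theorem}

The proof needs three lemmas. The first one turns the response of the linear
system to a small constant input into a locked vector. The response is rounded to
the nearest integer vector in the energy seminorm, rather than coordinate by
coordinate. Write $\TV(\psi)=\sum_{i<j}a_{ij}|\psi_i-\psi_j|$.

\begin{lemma}[Rounding]\label{lem:round}
Assume that the weights are integers, and let $f\in\R^N$ satisfy
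$\|Lf\|_\infty<\frac12$. Then there is a locked $k$ such that
\begin{equation}\label{eq:round}
|\psi^\top L(k-f)|\le\tfrac12\TV(\psi)\quad\text{for all }\psi\in\R^N.
\end{equation}
\end{lemma}

\begin{proof}
Let $k\in\Z^N$ minimize $H(k-f)$. A minimizer exists because $H$ is invariant
under adding $\1$ and is coercive modulo $\R\1$. Comparing $k$ with $k\pm\1_S$
gives
\[
|\1_S^\top L(k-f)|\le H(\1_S)=\tfrac12\TV(\1_S)\quad\text{for every }S.
\]
Take $S=\{i:\psi_i>t\}$ and integrate over $t\in[\min\psi,\max\psi]$ to
obtain~\eqref{eq:round}. Taking $S=\{i\}$ gives $2|(Lk)_i|<d_i+1$. Both sides are
integers, so $2|(Lk)_i|\le d_i$.
\end{proof}

For agents $h\ne l$, let $\psi^{hl}$ be a solution of $L\psi=e_h-e_l$ that has $0$
as a median. Put $\Gamma=\max_{h\ne l}\|\psi^{hl}\|_1$. Since
$u_h-u_l=(\psi^{hl})^\top Lu$, we have
\begin{equation}\label{eq:Gamma}
\osc u\le\Gamma\|Lu\|_\infty\quad\text{for all }u\in\R^N.
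\end{equation}

\begin{lemma}[Cost of rounding]\label{lem:TV}
Each $\psi=\psi^{hl}$ satisfies $\TV(\psi)^2\le3\dmax\|\psi\|_1\ln N$.
\end{lemma}

\begin{proof}
Let $\eta=\|\psi\|_1/N$ and $g(t)=\sgn(t)\ln(1+|t|/\eta)$, so that
$g'(t)=1/(\eta+|t|)$. Then
\[
\sum_{i<j}\frac{a_{ij}(\psi_i-\psi_j)^2}{\eta+|\psi_i|+|\psi_j|}
\le\sum_{i<j}a_{ij}(\psi_i-\psi_j)\big(g(\psi_i)-g(\psi_j)\big)
=g(\psi_h)-g(\psi_l).
\]
As $|\psi_h|+|\psi_l|\le N\eta$, concavity of the logarithm bounds the right-hand
side by $2\ln(1+N/2)\le2\ln N$. Moreover,
\[
\sum_{i<j}a_{ij}(\eta+|\psi_i|+|\psi_j|)\le\tfrac32\dmax\|\psi\|_1.
\]
The Cauchy--Schwarz inequality gives the claim.
\end{proof}

\begin{lemma}[cf.~\cite{Ald}]\label{lem:mix}
We have $T\le10\Gamma$.
\end{lemma}

\begin{proof}
An eigenvector $u$ for $\lambda_*$ takes both signs, so $\|u\|_\infty\le\osc u$
and~\eqref{eq:Gamma} gives $\lambda_*\Gamma\ge1$. Let $x\in[0,1]^N$ and
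$y(t)=e^{-tL}x-\bar x\1$. Then $\|y(t)\|_\infty\le1$ and $\|y(0)\|^2\le N/4$. For
$t\ge1/\lambda_*$, the spectral decomposition gives
$\|y(t)\|\le e^{-\lambda_*t}\|y(0)\|$ and
$\|\dot y(t)\|\le\lambda_*e^{-\lambda_*t}\|y(0)\|$. Therefore
\[
\sum_i\sup_{t\ge2\Gamma}y_i(t)^2\le2\int_{2\Gamma}^\infty\|y\|\,\|\dot y\|\,dt
\le e^{-4}\frac N4.
\]
It follows that $B=\{i:\sup_{t\ge2\Gamma}|y_i(t)|\le\frac18\}$ satisfies
$|B^c|\le16e^{-4}N<N/2$.

Now let $u$ solve $(Lu)_i=1$ on $B^c$ and $(Lu)_i=-|B^c|/|B|$ on $B$.
By~\eqref{eq:Gamma}, $\osc u\le\Gamma$. Let $X_t$ be the Markov chain with
generator $-L$ started at any agent $i$, and let $\tau$ be its hitting time of
$B$. Since $u_{X_{t\wedge\tau}}+t\wedge\tau$ is a martingale,
$\mathbb E\tau\le\Gamma$, and so $\mathbb P(\tau>8\Gamma)\le\frac18$. Stopping the
martingale $y_{X_t}(10\Gamma-t)$ at $\tau\wedge8\Gamma$ gives
$|y_i(10\Gamma)|\le\frac18+\frac18$. Hence $\osc y(10\Gamma)\le\frac12$.
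\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
As in~\cite{CF}, write $\dot x=-Lx+A(v-x)$ with $\|v-x\|_\infty\le\frac12$. Then
$\osc A(v-x)\le\dmax$, and variation of constants gives
\[
\limsup_{t\to\infty}\osc x(t)\le\dmax\int_0^\infty2^{-\lfloor t/T\rfloor}\,dt
=2\dmax T.
\]

For the lower bound, take $\psi=\psi^{hl}$ with $\|\psi\|_1=\Gamma$. Since $0$ is
a median of $\psi$, there is $\sigma\in[-1,1]^N$ with zero sum such that
$\sigma_i=\sgn\psi_i$ whenever $\psi_i\ne0$. For $0<\theta<\frac12$, solve
$Lf=\theta\sigma$ and let $k$ be given by Lemma~\ref{lem:round}. Then
\[
\kappa\ge k_h-k_l=\psi^\top Lk\ge\theta\Gamma-\tfrac12\TV(\psi).
\]
Letting $\theta\to\frac12$ and using Lemma~\ref{lem:TV}, we get
\[
\kappa\ge\frac\Gamma2-\frac12\sqrt{3\dmax\Gamma\ln N}
\ge\frac\Gamma4-\frac34\dmax\ln N.
\]
Lemma~\ref{lem:mix} and Proposition~\ref{prop:reduce} complete the proof.
\end{proof}

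\begin{remark}[Stability]
If the weights are integers and all $d_i$ are odd, every locked $k$ satisfies
$\|Pk-k\|_\infty<\frac12$. The equilibria above are then locally asymptotically
stable Carath\'eodory equilibria, and they survive small changes of the weights.
\end{remark}

The next example shows that neither the integrality assumption nor the additive
term can simply be dropped.

\begin{example}[Path with increasing weights]\label{ex:path}
Give the edge $\{i,i+1\}$ of a path the weight $w_i$, with $0<w_1<\dots<w_{N-1}$.
If $k$ is locked, the condition at agent $1$ gives $k_2=k_1$. If $k_i=k_{i-1}$ and
$i<N$, then $w_i|k_{i+1}-k_i|\le(w_{i-1}+w_i)/2<w_i$, so $k_{i+1}=k_i$. Thus
$\kappa=0$ and $\delta\le1$. In particular, an arbitrarily small change of the
weights destroys the quadratic disagreement found in~\cite{CF}, while $T$ remains
of order $N^2$.

For the integer weights $w_i=N+i$ we have $\dmax\le4N$ and
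$\lambda_*\le2\pi^2/N$. Since $T\ge(\ln2)/\lambda_*$ on every graph, here
$T\ge\dmax/120$. So the additive term in Theorem~\ref{thm:main} has the right
order up to the factor $\ln N$.
\end{example}

\subsection{Euclidean distance from consensus}
On a regular graph of degree $d$, the right-hand side of~\eqref{eq:CF} is
$d/(2\lambda_*)$. Lemma~\ref{lem:round} also gives a lower bound in these terms.

\begin{corollary}[Vertex-transitive graphs]\label{cor:L2}
On a vertex-transitive weighted graph with integer weights and degree $d$, some
extended equilibrium $x^*$ satisfies
\[
\frac1{\sqrt N}\|x^*-\bar x^*\1\|\ge
\frac1{6\lambda_*}-\sqrt{\frac d{8\lambda_*}}-\frac12.
\]
\end{corollary}

\begin{proof}
Let $\xi$ be a standard Gaussian vector in the eigenspace of $\lambda_*$, and let
$m$ be the dimension of this space. By transitivity each $\xi_i$ has variance
$m/N$, so $\mathbb E\|\xi\|_1=\sqrt{2Nm/\pi}\ge\sqrt{2N/\pi}\,\mathbb E\|\xi\|$.
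Hence some unit eigenvector $u$ has $\|u\|_1\ge\frac23\sqrt N$.

Put $\sigma_i=\sgn u_i$ and solve $Lf=(\sigma-\bar\sigma\1)/4$. Then
$\|Lf\|_\infty<\frac12$ and
$u^\top f=\|u\|_1/(4\lambda_*)\ge\sqrt N/(6\lambda_*)$. Take $k$ from
Lemma~\ref{lem:round} and let $g=k-f$. By~\eqref{eq:round} and Cauchy--Schwarz,
\[
g^\top Lg\le\tfrac12\TV(g)\le\tfrac12\big(\tfrac{Nd}2\,g^\top Lg\big)^{1/2}.
\]
So $\lambda_*(u^\top g)^2\le g^\top Lg\le Nd/8$. For $x^*=Pk$, the claim follows
from
\[
\|x^*-\bar x^*\1\|\ge u^\top x^*\ge u^\top f-|u^\top g|-\tfrac12\sqrt N.\qedhere
\]
\end{proof}

\subsection{Degrees at most four}
When $T$ has order $\ln N$, as on expanders, \eqref{eq:kappa} may be vacuous. For
small degrees a separate construction covers this case.

\begin{corollary}[Small degrees]\label{cor:four}
If $a_{ij}\in\{0,1\}$ and $\dmax\le4$, then
\[
\frac T{320}-4\le\delta_e\le\delta\le8T.
\]
\end{corollary}

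\begin{proof}
The upper bound is in Theorem~\ref{thm:main}, and it shows that $\kappa$ is
finite. Call a nonempty set $C$ \emph{cohesive} if each $i\in C$ has at most
$d_i/2$ neighbours outside $C$. The vertex set of a cycle is cohesive. So is that
of a path joining two distinct vertices of degree at most $2$.

Let $C,C'$ be cohesive sets at graph distance $\rho$. Put $k_i^-=-\dist(i,C)$ and
$k_i^+=\dist(i,C')-\rho$, so that $k^-\le k^+$. For $i\in C$, cohesiveness gives
$(Lk^-)_i\le d_i/2$. Every $i\notin C$ has a neighbour closer to $C$, so
$(Lk^-)_i\le d_i-2\le d_i/2$. Likewise $(Lk^+)_i\ge-d_i/2$.
Lemma~\ref{lem:barrier} gives a locked $k$ with $k\ge0$ on $C$ and $k\le-\rho$ on
$C'$. Therefore any two cohesive sets are within distance $\kappa$.

Let $o$ be a vertex of least degree, and consider the ball of radius
$R=\lfloor\log_2N\rfloor+1$ around it. If this ball induced a tree and all its
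vertices other than $o$ had degree at least $3$, it would have at least $2^R>N$
vertices. So it contains a cohesive cycle or path $C$ with
$|C|\le2R+1\le4\sqrt N$. The set $U$ of vertices within distance $\kappa$ of $C$
has at most $3^\kappa|C|$ elements, and its complement contains no cohesive set.
Each component of the complement is thus a tree with at most one vertex $i$ such
that $d_i\le2$. If it has $n$ vertices, it sends at least $3(n-1)+1-2(n-1)=n$
edges to $U$. Hence
\[
N\le5|U|\le20\cdot3^\kappa\sqrt N,
\]
which gives $\ln N\le2.2\kappa+6$. Now~\eqref{eq:kappa} yields
$T/40\le8\kappa+18$, and we conclude by $\delta_e\ge\kappa-1$.
\end{proof}

\begin{remark}[Internal partitions]
For unit weights, the top and bottom level sets $C,C'$ of a nonconstant locked
vector are cohesive. Lemma~\ref{lem:barrier}, applied to $\1_C$ and $\1-\1_{C'}$,
then splits the graph into two cohesive sets, which is called an internal
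partition. At bounded degree $T\to\infty$ as $N\to\infty$. So an analogue of
Corollary~\ref{cor:four} for degree $d$ would imply that all large $d$-regular
graphs have an internal partition. This is a question of DeVos; see~\cite{BL,LZ}
for particular degrees. We claim no such analogue for $d\ge5$.
\end{remark}

\section{Exact asymptotics on special graphs}\label{sec:special}

\subsection{Rings}
Fix $r\ge1$ and real weights $w_1\ge\dots\ge w_r>0$. For $N>2r$, consider the
graph on $\Z/N\Z$ with $a_{i,i\pm j}=w_j$ for $1\le j\le r$ and no other edges. In
this subsection the constants in $O(\cdot)$ depend only on $r$.

\begin{theorem}[Rings]\label{thm:ring}
On this graph, with $\Lambda_r$ as in~\eqref{eq:Lambda}, both $\delta$ and
$\delta_e$ are equal to
\[
\frac{N^2}{16\Lambda_r}+O(N).
\]
\end{theorem}

Write $\Lambda=\Lambda_r$ and $W=\sum_jw_j$. We identify vectors with $N$-periodic
sequences, and for any sequence $k$ on $\Z$ we put
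\[
(Lk)_i=-\sum_{j=1}^rw_j(k_{i+j}+k_{i-j}-2k_i).
\]
A periodic integer sequence is locked if and only if $|(Lk)_i|\le W$ for all $i$.

List all rationals with denominator at most $r$ as
$\dots<\alpha_{-1}<\alpha_0=0<\alpha_1<\cdots$. Let $m_n$ be the reduced
denominator of $\alpha_n$, and let $\ell_n=m_n\lfloor r/m_n\rfloor$ be its largest
multiple not exceeding $r$. Define integers $b_n,c_n$ for $n\in\Z$ by
\[
b_0=c_0=0,\qquad b_{n+1}=b_n+\ell_n,\qquad c_{n+1}=c_n+\alpha_n\ell_n.
\]
The points $(b_n,c_n)$ are the vertices of a convex polygonal line. Each half-open
unit interval contains $\varphi(m)$ fractions with reduced denominator $m$. So
$b_n$ grows by $\Lambda$ when $\alpha_n$ grows by $1$, and
\begin{equation}\label{eq:slope}
\alpha_n=b_n/\Lambda+O(1).
\end{equation}
For $|j|\le r$, the integer $\lceil\beta j\rceil$ is the same for all
$\beta\in(\alpha_{n-1},\alpha_n)$; call it $p_n(j)$. Letting $\beta$ tend to
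$\alpha_n$ from either side, we find
\begin{equation}\label{eq:pattern}
\begin{aligned}
p_n(j)&=\lceil\alpha_nj\rceil+[\,m_n\mid j\text{ and }j<0\,],\\
p_{n+1}(j)&=\lceil\alpha_nj\rceil+[\,m_n\mid j\text{ and }j>0\,],
\end{aligned}
\end{equation}
where a square bracket is $1$ if its condition holds and $0$ otherwise.

The first of the next two lemmas says that a locked sequence cannot bend faster
than this polygon. The second one turns the polygon into a barrier.

\begin{lemma}[Growth from a minimum]\label{lem:growth}
Let $k:\Z\to\Z$ satisfy $k_i\ge k_0=0$ and $(Lk)_i\ge-W$ for all $i$. For every
integer $R\ge0$ there is $i\in(R-r,R]$ with $k_i\le R^2/(2\Lambda)+O(R)$.
\end{lemma}

\begin{proof}
For $n\ge1$, let $i_n$ be the least minimizer of $k_i-\alpha_ni$ over the integers
$i\le R$, and put $i_0=0$. All minimizers lie in $[0,R]$. Adding two minimality
inequalities shows that $i_{n+1}$ is at least as large as every minimizer for
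$\alpha_n$.

Suppose that $n\ge1$ and $i:=i_n\le R-r$. Then $k_{i+j}-k_i\ge\alpha_nj$ for
$|j|\le r$, with strict inequality for $j<0$. By integrality
and~\eqref{eq:pattern}, this means $k_{i+j}-k_i\ge p_n(j)$. Since
$p_n(j)+p_n(-j)=1$ for $1\le j\le r$, we obtain
\[
W\ge-(Lk)_i\ge\sum_{j=1}^rw_j\big(p_n(j)+p_n(-j)\big)=W.
\]
All weights are positive, so $k_{i+j}-k_i=p_n(j)$ for every $|j|\le r$. In
particular $k_{i+\ell_n}-k_i=\alpha_n\ell_n$, and $i+\ell_n$ is another minimizer
for $\alpha_n$. Therefore $i_{n+1}\ge i_n+\ell_n$.

It follows that there is a first $\nu\ge1$ with $i_\nu>R-r$, and that
$i_n\ge b_n-b_1$ for $0\le n\le\nu$. By~\eqref{eq:slope},
$\alpha_n\le i_{n-1}/\Lambda+O(1)$ for $1\le n\le\nu$. Minimality of $i_n$ also
gives $k_{i_n}-k_{i_{n-1}}\le\alpha_n(i_n-i_{n-1})$. Summing,
\[
k_{i_\nu}\le\sum_{n=1}^\nu\Big(\frac{i_{n-1}}\Lambda+O(1)\Big)(i_n-i_{n-1})
\le\frac{R^2}{2\Lambda}+O(R).\qedhere
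\]
\end{proof}

\begin{lemma}[Farey barrier]\label{lem:farey}
There is $z:\Z\to\Z$ such that $z_0=0$ and, for all $i$, $(Lz)_i\ge-W$ and
$z_i=i^2/(2\Lambda)+O(|i|)$.
\end{lemma}

\begin{proof}
On the window $|i-b_n|\le r$ we prescribe $z_i=c_n+p_n(i-b_n)$.
By~\eqref{eq:pattern} and the definition of $\ell_n$, the prescriptions for $n$
and $n+1$ are both restrictions of the formula
\begin{equation}\label{eq:z}
z_i=c_n+\lceil\alpha_n(i-b_n)\rceil
+\big[\,m_n\mid i-b_n\text{ and }i\notin[b_n,b_{n+1}]\,\big]
\end{equation}
on the union $[b_n-r,b_{n+1}+r]$ of their windows. The windows that contain a
given integer have consecutive indices. Hence $z$ is well defined,
and~\eqref{eq:z} holds on this union for every $n$. In particular $z$ is within
$1$ of the polygonal line, and~\eqref{eq:slope} gives the stated growth.

Let $i\in[b_n,b_{n+1}]$ and $m=m_n$. Suppose first that $m\nmid i-b_n$.
By~\eqref{eq:z}, $z_{i+j}\le c_n+\lfloor\alpha_n(i+j-b_n)\rfloor+1$ for
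$|j|\le r$, with equality at $j=0$. Since
$\lfloor s+t\rfloor+\lfloor s-t\rfloor-2\lfloor s\rfloor\le1$ for all real $s,t$,
we have $z_{i+j}+z_{i-j}-2z_i\le1$. So $-(Lz)_i\le W$.

Suppose now that $i=b_n+tm$, where $t$ is an integer and
$0\le t\le J:=\lfloor r/m\rfloor$. Then $z_{i+j}+z_{i-j}-2z_i$ equals $1$ if
$m\nmid j$, and equals $[h>t]+[h>J-t]$ if $j=hm$ with $1\le h\le J$. Therefore
\[
-(Lz)_i-W=\sum_{h=J-t+1}^Jw_{hm}-\sum_{h=1}^tw_{hm}\le0,
\]
because both sums have $t$ terms and the weights are nonincreasing.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ring}]
By Proposition~\ref{prop:reduce} it suffices to estimate $\kappa$.

Let $k$ be locked. If $k_i\ne k_{i+1}$, apply~\eqref{eq:flux} to a superlevel set
of $k$ that separates $i$ from $i+1$. All terms on the right are nonnegative, so
$w_1|k_{i+1}-k_i|\le NW$. Thus $|k_{i+1}-k_i|\le rN$ for all $i$. After a
rotation, a reflection and the addition of a constant, we may assume that
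$\min k=k_0=0$ and $\max k=k_h$ with $0\le h\le N/2$. Let $R=\lfloor h/2\rfloor$.
Apply Lemma~\ref{lem:growth} to $k$ with radius $R$, and to
$j\mapsto k_h-k_{h-j}$ with radius $h-R$. We obtain $i,i'$ within distance $r$ of
$R$ such that
\[
k_i\le\frac{N^2}{32\Lambda}+O(N),\qquad k_h-k_{i'}\le\frac{N^2}{32\Lambda}+O(N).
\]
As $|k_i-k_{i'}|\le2r^2N$, the upper bound follows.

For the lower bound, take $z$ from Lemma~\ref{lem:farey} and put
$k_i^+=\min_{n\in\Z}z_{i+nN}$. This sequence is periodic and $k_0^+\le0$. At each
$i$ it touches a translate of $z$ from below, so $(Lk^+)_i\ge-W$. Moreover,
$k_i^+=\dist(i,N\Z)^2/(2\Lambda)+O(N)$. Let $h=\lfloor N/2\rfloor$. Since
$\dist(i,N\Z)+\dist(i-h,N\Z)\ge h$,
\[
M:=\min_i\,(k_i^++k_{i-h}^+)\ge\frac{N^2}{16\Lambda}-O(N).
\]
The sequence $k_i^-=M-k_{i-h}^+$ satisfies $k^-\le k^+$ and $(Lk^-)_i\le W$.
Lemma~\ref{lem:barrier} gives a locked $k$ with $k_0\le0$ and $k_h\ge M$.
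\end{proof}

The first values of $\Lambda_r$ are $1,4,11,22,43$. From
$r/2\le m\lfloor r/m\rfloor\le r$ and $r^2/4\le\sum_{m\le r}\varphi(m)\le r^2$ we
get $r^3/8\le\Lambda_r\le r^3$.

\begin{example}[Both bounds of Theorem~\ref{thm:main} are attained]
Take $w_1=\dots=w_r=1$. The first Fourier mode gives
$\lambda_*\le4\pi^2r^3/N^2$. Hence, for every $r$ and all sufficiently large $N$,
\[
\delta\le\frac{N^2}{2r^3}+O(N)\le\frac{20}{\lambda_*}\le29\,T.
\]
So the coefficient $1/40$ in Theorem~\ref{thm:main} cannot be replaced by a
function of $\dmax$ that tends to infinity. The left-hand side of~\eqref{eq:CF} is
at most $\delta/2\le10/\lambda_*$, whereas its right-hand side is $r/\lambda_*$.
On these rings \eqref{eq:CF} thus loses a factor of the order of the degree, and
Corollary~\ref{cor:L2} is optimal up to an absolute constant.

In the other direction, multiplying all weights by an integer changes neither
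$\delta$ nor $\dmax T$. Both have order $N^2$ on the ring with $r=1$. So the upper
bound is also attained, up to an absolute constant, at arbitrarily large weighted
degree.
\end{example}

\begin{example}[Weak links]
Take $w_1=1$ and $w_2=\dots=w_r=\varepsilon$. For $\varepsilon=0$ we have
$\delta=N^2/16+O(N)$. For every $\varepsilon\in(0,1]$, however small, we have
$\delta=N^2/(16\Lambda_r)+O(N)$, uniformly in $\varepsilon$. No quantity that
depends continuously on the weights, such as the bound~\eqref{eq:CF}, can capture
this drop.
\end{example}

\subsection{The worst graph with unit weights}

\begin{theorem}[Cubic disagreement]\label{thm:cubic}
The maximum of $\delta$ over connected undirected graphs with $N$ vertices and
$a_{ij}\in\{0,1\}$ is $N^3/54+O(N^2)$. For large $N$, a locally asymptotically
stable Carath\'eodory equilibrium attains this value up to $O(N^2)$.
\end{theorem}

\begin{proof}
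Let $k$ be locked, and let $e(S)$ denote the number of edges inside $S$. Consider
an edge $\{i,j\}$ with $k_i>k_j$. Let $S=\{h:k_h\ge k_i\}$, and let $c\ge1$ be the
number of edges leaving $S$. Each of them contributes at least $1$
to~\eqref{eq:flux}, so
\[
k_i-k_j+c-1\le\frac12\sum_{h\in S}d_h=e(S)+\frac c2.
\]
By integrality, $k_i-k_j\le e(S)$. The same argument for $-k$ gives
$k_i-k_j\le e(S^c)$.

Take a shortest path from a minimum point of $k$ to a maximum point, and let
$\ell$ be its length. It has no chords, and each vertex outside it has at most
three neighbours on it. So at most $3N$ edges meet the path. One of $S,S^c$ has at
most $(N-\ell)/2$ vertices outside the path, and hence
$|k_i-k_j|\le(N-\ell)^2/8+3N$ on every edge. Summing along the path,
\[
\osc k\le\frac{\ell(N-\ell)^2}8+3N^2\le\frac{N^3}{54}+3N^2.
\]
Proposition~\ref{prop:reduce} gives the upper bound.

Conversely, let $N$ be large and choose an odd $m$ with $|m-N/3|\le1$. Join a
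vertex of one copy of $K_{m+1}$ to a vertex of another copy by a path with
$\ell=N-2m-1$ edges. Put $s=(m-1)/2$. Let $k$ take the values
$s,\,s+ms,\,\dots,\,s+\ell ms$ along the path, the value $0$ on the rest of the
first clique, and the value $2s+\ell ms$ on the rest of the second clique. Then
$(Lk)_i=0$ on the path, including its endpoints, and $|(Lk)_i|=s<d_i/2$ elsewhere.
So $\|Pk-k\|_\infty<\frac12$, and $Pk$ is a locally asymptotically stable
Carath\'eodory equilibrium. Its range is at least $\ell ms=N^3/54-O(N^2)$.
\end{proof}

\section{Conclusion}\label{sec:end}
On undirected graphs with integer weights, treating quantization as an arbitrary
bounded disturbance overestimates the worst-case range of opinions by at most a
factor of the order of the largest degree, once $T$ exceeds a large multiple of
$\dmax\ln N$. Rings show that this factor can really be lost.

We have not identified which graphs of large degree have $\delta$ of order $T$ and
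which have $\delta$ of order $\dmax T$. For rings whose weights are not monotone,
Lemma~\ref{lem:growth} still holds but our barrier may fail, and we do not know
the leading term. Finally, the rounding argument uses the symmetry of $A$, so it
gives no lower bound for the directed weight-balanced graphs covered
by~\eqref{eq:CF}.

\begin{thebibliography}{99}
\bibitem{ACTT} S.~G. Aksoy, F.~Chung, M.~Tait, and J.~Tobin.
The maximum relaxation time of a random walk.
\emph{Adv. Appl. Math.}, 101, 2018. arXiv:1804.05500.

\bibitem{Ald} D.~J. Aldous. Some inequalities for reversible Markov chains.
\emph{J. London Math. Soc.}, 25:564--576, 1982.

\bibitem{BHN} R.~Bacher, P.~de~la Harpe, and T.~Nagnibeda.
The lattice of integral flows and the lattice of integral cuts on a finite graph.
\emph{Bull. Soc. Math. France}, 125:167--198, 1997.

\bibitem{BL} A.~Ban and N.~Linial. Internal partitions of regular graphs.
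\emph{J. Graph Theory}, 83, 2016. arXiv:1307.5246.

\bibitem{BHP} R.~Basu, J.~Hermon, and Y.~Peres.
Characterization of cutoff for reversible Markov chains.
\emph{Ann. Probab.}, 45, 2017.

\bibitem{CCFP} L.~Cataldo, F.~Ceragioli, P.~Frasca, and R.~Prisant.
Disagreement, limit cycles and Zeno solutions in continuous opinion dynamics with
binary actions. In \emph{European Control Conference}, pages 2355--2360, 2024.

\bibitem{CF} F.~Ceragioli and P.~Frasca.
Consensus and disagreement: the role of quantized behaviors in opinion dynamics.
\emph{SIAM J. Control Optim.}, 56(2):1058--1080, 2018. arXiv:1607.01482.

\bibitem{CFP} F.~Ceragioli, P.~Frasca, and R.~Prisant.
A continuous opinions discrete actions model on line graphs.
\emph{J. Optim. Theory Appl.}, 206(2), article 47, 2025.

\bibitem{CMMS} N.~R. Chowdhury, I.-C. Mor\u{a}rescu, S.~Martin, and S.~Srikant.
Continuous opinions and discrete actions in social networks: a multi-agent system
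approach. In \emph{IEEE Conference on Decision and Control}, pages 1739--1744, 2016.

\bibitem{Hop} J.~J. Hopfield. Neurons with graded response have collective
computational properties like those of two-state neurons.
\emph{Proc. Natl. Acad. Sci. USA}, 81:3088--3092, 1984.

\bibitem{Jar} V.~Jarn\'ik. \"Uber die Gitterpunkte auf konvexen Kurven.
\emph{Math. Z.}, 24:500--518, 1926.

\bibitem{LPS} L.~Levine, W.~Pegden, and C.~K. Smart.
The Apollonian structure of integer superharmonic matrices.
\emph{Ann. of Math.}, 186:1--67, 2017.

\bibitem{LZ} S.~Lin and Q.~Zeng.
Internal partitions of $5$-regular and $8$-regular graphs. arXiv:2610.19014, 2026.

\bibitem{MCVLM} H.~Munif, A.~Couthures, V.~S. Varma, S.~Lasaulce, and
I.-C. Mor\u{a}rescu. Robust action clusters and cascades in opinion dynamics with
heterogeneous action thresholds. arXiv:2611.21446, 2026.

\bibitem{SD} K.~H. Shafique and R.~D. Dutton.
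On satisfactory partitioning of graphs. \emph{Congr. Numer.}, 154:183--194, 2002.
\end{thebibliography}

\end{document}
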